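\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=2.5cm,vmargin=2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{lemmaA}{Lemma A}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\gap}{\mathrm{gap}}

\title{\bf On boosting of ICA estimators for sub-Gaussian sources and a dichotomy for the minimum distance index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimators in independent component analysis (ICA) are often compared with the minimum distance index $\hat D\in[0,1]$. We ask which values of the index can be reached in polynomial time from $n\ge Cp$ observations on $p$ sub-Gaussian sources. For sources with excess kurtosis bounded away from zero, we first show that every source having squared correlation at least $C\sqrt{p/n}$ with some output of a preliminary estimate can be recovered from the same sample with squared error $O(p/n)$.

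The main result concerns the whitened model with identically distributed sources. Suppose that an algorithm finds one such weakly correlated direction, with probability only $p^{-c}$, for a suitable Gaussian smoothing of the source distribution. We convert it into an algorithm that recovers all $p$ sources for the original distribution with high probability. The conversion makes polynomially many calls and needs no further observations. If the source distribution is known, $n/p\to\infty$ and $n$ is polynomial in $p$, the resulting index comes arbitrarily close to the Cram\'er--Rao value.

A dichotomy follows for this model and these sample sizes. Either the Cram\'er--Rao value can be approached in polynomial time for every sub-Gaussian distribution with nonzero excess kurtosis, or there is one such distribution for which every polynomial-time estimator has $\hat D^2\ge 1-C\sqrt{p/n}$ with high probability in infinitely many dimensions. Corresponding results hold when the first nonzero even cumulant beyond the variance has higher order.
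\end{abstract}

\section{Introduction}

The independent component (IC) model describes a $p$-variate observation as
\begin{equation}\label{model}
x=\mu+\Omega z,
\end{equation}
where $\Omega$ is nonsingular and the sources $z_1,\dots,z_p$ are independent, with mean zero and variance one. Given a sample $x_1,\dots,x_n$, one looks for a matrix $\hat\Gamma=(\hat\gamma_1,\dots,\hat\gamma_p)^T$ that agrees with $\Omega^{-1}$ apart from the order, signs and lengths of its rows. For $w\ne0$ let
\[
\rho_j^2(w)=\frac{(\Omega^Tw)_j^2}{\|\Omega^Tw\|^2}
\]
be the squared correlation between $w^Tx$ and $z_j$. The minimum distance index of Ilmonen, Nordhausen, Oja and Ollila (2012, Lemma 4.1) is the number $\hat D\in[0,1]$ given by
\begin{equation}\label{index}
(p-1)\hat D^2=p-\max_\pi\sum_{i=1}^p\rho^2_{\pi(i)}(\hat\gamma_i),
\end{equation}
where $\pi$ runs over all permutations. Ilmonen et al.\ studied estimators based on two scatter matrices and deflation-based fastICA estimators. For fixed $p$, they compared the limiting means of $n(p-1)\hat D^2$ with each other and with the Cram\'er--Rao bound.

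When $p$ is large, the comparison also has to account for computing time. For sources with nonzero excess kurtosis and somewhat more than eight moments, Auddy and Yuan (2025) showed that the minimax squared error has order $p/n$. Their estimator for $n$ of order $p$ takes exponential time, and their polynomial-time estimator needs $n$ of order $p^2$. They support this gap with a lower bound for low-degree polynomial algorithms. On the other hand, Vempala and Xiao (2015) state a nearly linear sample size for a polynomial-time method. Nothing below depends on where the computational threshold lies.

We ask what a practical estimator can achieve short of that threshold. One might expect it to find a few of the sources, or to give a rough approximation of all of them, or to succeed on a small fraction of the samples. For sub-Gaussian sources we prove three results which show that such partial success can be completed. They are stated here for excess kurtosis bounded away from zero and $n\ge Cp$.
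\begin{enumerate}
\item In model (\ref{model}), a squared correlation of $C\sqrt{p/n}$ with a source can be raised to $1-Cp/n$ in polynomial time. The starting vector may depend on the sample in any way (Theorem \ref{refine}).
\item Let $\mu=0$, let $\Omega$ be orthogonal, and let the sources have a common distribution $F$. Consider any algorithm that finds one weakly correlated direction, with probability $\delta$, for a suitable Gaussian smoothing of $F$. Then $(p/\delta)^C$ calls to it recover all sources from the same $n$ observations with high probability (Theorem \ref{boost}). This is the main result.
\item In the same setting, if $F$ is known and $p/n$ is small, one more step brings the index close to the Cram\'er--Rao value (Theorem \ref{efficient}).
\end{enumerate}
No property of the given algorithm is used except its success probability. The consequences in Section \ref{consequences} therefore apply to all polynomial-time estimators.

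The closest results known to us concern particular algorithms. Anandkumar, Ge and Janzamin (2014) analyse tensor power iteration for ICA when a good initial value is given for each column of $\Omega$. Ben Arous, Gheissari and Jagannath (2021) show, in models with one hidden direction, that online gradient descent spends nearly all of its observations on reaching a weak correlation. Ricci, Bardone and Goldt (2025) study fastICA and gradient descent with one non-Gaussian direction. We know of no earlier reduction from complete ICA to the weak extraction of one direction by an arbitrary algorithm. The question is modelled on the boosting theorem of Schapire (1990), and on the equivalences between weak and strong forms of the planted clique problem proved by Hirahara and Shimizu (2024). The origins of the individual tools are given where they are used.

Section \ref{refinement} treats the refinement of a preliminary estimate. Section \ref{boosting} contains the boosting theorem and the final fastICA step, and Section \ref{consequences} draws the consequences for the index. The proofs are collected in the Appendix.

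Throughout, $p\ge2$, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $e_1,\dots,e_p$ are the coordinate vectors. The constant $C$ may change from line to line, but it never depends on the dimension, the sample size or $\Omega$. Running times refer to real arithmetic. Evaluating elementary functions, computing eigendecompositions and drawing normal variables count as polynomial-time operations.

\section{Refinement of a preliminary estimate}\label{refinement}

\subsection{Source distributions}

\begin{definition}
Let $k\ge4$ be even and let $K,\kappa>0$. The class $\mathcal F(k,K,\kappa)$ consists of the distributions with mean zero, variance one and $E\exp(z^2/K^2)\le2$ whose cumulants satisfy $|\kappa_k|\ge\kappa$ and $\kappa_l=0$ for all even $l$ with $4\le l<k$. The union over $K$ and $\kappa$ is denoted by $\mathcal F_k$.
\end{definition}

Thus $\mathcal F_4$ consists of all standardized sub-Gaussian distributions with nonzero excess kurtosis. Neither symmetry nor a density is required. Every standardized non-normal sub-Gaussian distribution lies in exactly one $\mathcal F_k$. Indeed, if all its even cumulants beyond the variance vanished, then the difference of two independent copies would be normal, which Cram\'er's decomposition theorem excludes.

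\subsection{Weighted scatter matrices}

Split the sample into $n'=\lfloor n/4\rfloor$ groups of four and put
\[
d_t=\frac{x_{4t-3}-x_{4t-2}}{\sqrt2},\qquad u_t=\frac{x_{4t-3}+x_{4t-2}-x_{4t-1}-x_{4t}}2 .
\]
Let $d_t^0=\Omega^{-1}d_t$ and $u_t^0=\Omega^{-1}u_t$ be the same combinations of the sources.

\begin{lemma}\label{population}
There are $s\in(0,1]$ and $0<a_1\le a_2$, depending only on $k,K,\kappa$, with the following property. If all source distributions lie in $\mathcal F(k,K,\kappa)$ and $\|v\|=1$, then
\[
T(v)=E\big[\cos(s\,v^Tu^0_1)\,(d_1^0d_1^{0T}-I_p)\big]
\]
is diagonal, and $a_1|v_j|^{k-2}\le|T(v)_{jj}|\le a_2|v_j|^{k-2}$ for all $j$.
\end{lemma}

The diagonality is a version of the independence property of symmetrized scatter matrices (Oja, Sirki\"a and Eriksson, 2006). The matrix is also closely related to the Hessian of the logarithm of the characteristic function, used by Yeredor (2000) and by Goyal, Vempala and Xiao (2014). For us the useful feature is that few eigenvalues of $T(v)$ are large, and that these belong to the sources correlated with $v$.

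For the sample version, let $\hat S=n'^{-1}\sum_td_td_t^T$, $\tilde d_t=\hat S^{-1/2}d_t$, $\tilde u_t=\hat S^{-1/2}u_t$ and
\[
\hat T(v)=\frac1{n'}\sum_{t=1}^{n'}\cos(s\,v^T\tilde u_t)\,(\tilde d_t\tilde d_t^T-I_p).
\]
Let $L(v)$ be a unit eigenvector for an eigenvalue of $\hat T(v)$ of largest absolute value. Let $\gap(v)$ be the difference between the two largest singular values of $\hat T(v)$.

\subsection{The refinement and its accuracy}

With constants $C_0$ and $C_0'$ fixed in the proof, put
\[
q_*=C_0\Big(\frac pn\Big)^{1/(k-2)},\qquad \lambda_*=\frac{a_1}2\Big(\frac{q_*}2\Big)^{(k-2)/2}.
\]
The input is the sample together with a finite list $\mathcal W$ of nonzero vectors. If $\hat S$ is singular, nothing is returned. Otherwise the steps are as follows.
\begin{enumerate}
\item For each $w\in\mathcal W$ put $v=\hat S^{1/2}w/\|\hat S^{1/2}w\|$. Let $V$ be spanned by the eigenvectors of $\hat T(v)$ whose eigenvalues have absolute value at least $\lambda_*$.
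\item For each such $V\ne\{0\}$, repeat the following $\lceil p^{C_0'}\rceil$ times. Draw $v'$ uniformly from the unit sphere of $V$, compute $v''=L(v')$, and keep $L(v'')$ if $\gap(v'')\ge a_1/4$.
\item Among the kept vectors, choose greedily a maximal subset whose pairwise inner products have absolute value at most $1/2$. Return these vectors multiplied by $\hat S^{-1/2}$.
\end{enumerate}
The running time is polynomial in $n$, $p$ and the length of the list. Step 2 breaks ties between eigenvalues, in the way random contractions do in tensor decomposition (Anandkumar et al., 2014; Ma, Shi and Steurer, 2016).

\begin{theorem}\label{refine}
There are constants $C_0,C_0',C$, depending only on $k,K,\kappa$, such that the following holds. Let all source distributions in (\ref{model}) lie in $\mathcal F(k,K,\kappa)$, and let $n\ge Cp$. Then $q_*\le1/4$, and there is an event $\mathcal E$, determined by the sample, with $P(\mathcal E)\ge1-e^{-p}$. On $\mathcal E$, for every list $\mathcal W$:
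\begin{enumerate}
\item[(i)] the returned vectors can be indexed as $\hat\gamma_j$, $j\in J\subset\{1,\dots,p\}$, so that $\rho_j^2(\hat\gamma_j)\ge1-Cp/n$;
\item[(ii)] with probability at least $1-e^{-p}$ over the draws in step 2, $J$ contains every $j$ for which $\max_{w\in\mathcal W}\rho_j^2(w)\ge q_*$.
\end{enumerate}
\end{theorem}

\begin{remark}
The list may come from the same data, from an earlier experiment, or from the sensors themselves. Suppose, for example, that each source accounts for at least a fixed fraction $q$ of the variance of some coordinate of $x$. Then the list $e_1,\dots,e_p$ gives $\hat D^2\le Cp/n$ in polynomial time, with probability at least $1-2e^{-p}$, as soon as $n\ge Cp\,q^{-(k-2)}$.
\end{remark}

A first boosting result follows by splitting the sample. Call an estimator equivariant if replacing each $x_t$ by $Ax_t+b$, with $A$ nonsingular, replaces $\hat\Gamma$ by $\hat\Gamma A^{-1}$, apart from the order, signs and lengths of the rows.

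\begin{corollary}\label{equivariant}
Let the sources in (\ref{model}) have a common distribution in $\mathcal F(k,K,\kappa)$. Suppose that an equivariant estimator has $E\hat D^2\le1-q$ at sample size $n_0$, and put $n=n_0\lceil4q^{-1}\log p\rceil$. Apply the estimator to disjoint subsamples of size $n_0$ and refine the list of all its rows. If $n\ge Cp$ and $q\ge2q_*$, the result has $\hat D^2\le Cp/n$ with probability at least $1-p^{-1}-2e^{-p}$.
\end{corollary}

\section{From one weak direction to all sources}\label{boosting}

\subsection{Formal definitions}

From now on we consider the \emph{whitened model with source distribution $F$}. This is (\ref{model}) with $\mu=0$, with $\Omega$ orthogonal, and with all sources distributed as $F$.

\begin{definition}
A $(q,\delta)$-extractor for $(F,m,n)$ is a measurable, possibly randomized, map $\mathcal A$ from $n$ observations in $\mathbb R^m$ to a unit vector $w$ such that
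\[
P\Big(\max_{j\le m}\rho_j^2(w)\ge q\Big)\ge\delta .
\]
The probability refers to the $m$-variate whitened model with source distribution $F$ and with $\Omega$ uniformly distributed on the orthogonal group.
\end{definition}

An extractor need not know whether it has succeeded, and it is free to choose the source. The usual devices do not turn it into an ICA method at the same sample size. After an estimated direction has been deflated, the data no longer follow the IC model exactly, so the guarantee is lost. Rotating the data has no effect on an equivariant extractor. Calling it on fresh samples until every source has been met may multiply the sample size by $p/\delta$ or more.

We shall call it on many noisy copies of one sample. For $0<\tau<1$ let $F_\tau$ be the distribution of $\sqrt{1-\tau}\,z+\sqrt\tau\,N$, where $z\sim F$ and $N$ is an independent standard normal variable. If $F\in\mathcal F_k$, then $F_\tau\in\mathcal F_k$.

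A distribution on the line satisfies a logarithmic Sobolev inequality with constant $\ell$ if $\mathrm{Ent}(\varphi^2)\le2\ell\,E(\varphi')^2$ for all smooth $\varphi$. Here $\mathrm{Ent}(Y)=E(Y\log Y)-EY\log EY$.

\begin{definition}
The level $\tau\in(0,1)$ is admissible for $F$ if the distribution of $\sqrt{1-\tau}\,z+\sqrt{\tau/2}\,N$ satisfies a logarithmic Sobolev inequality.
\end{definition}

\begin{remark}\label{admissible}
Let $y'$ be an independent copy of $y$. Chen, Chewi and Niles-Weed (2021) prove that $y+\sqrt t\,N$ satisfies a logarithmic Sobolev inequality if $E\exp((y-y')^2/t_0)<\infty$ for some $0<t_0<t$. Hence every sub-Gaussian $F$ has admissible levels, namely all those close enough to one. If $F$ has bounded support, every level is admissible, however small. The same is true if $F$ itself satisfies a logarithmic Sobolev inequality, since the inequality is preserved by convolution.
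\end{remark}

\subsection{The boosting theorem}

The next lemma says that an event which is not too rare for noisy data is not too rare conditionally on most values of the data before the noise is added. The number of coordinates does not enter.

\begin{lemma}\label{noise}
Let $Z$ be a random vector with independent coordinates, each satisfying a logarithmic Sobolev inequality with constant $\ell$. Let $N$ be an independent standard normal vector and let $\sigma>0$. For a measurable $f$ with values in $[0,1]$, put $\bar f(z)=Ef(z+\sigma N)$. If $E\bar f(Z)\ge\delta>0$, then for all $\beta\in(0,1)$,
\[
P\Big(\bar f(Z)\ge(\beta\delta/2)^{2(1+\sqrt\ell/\sigma)^2}\Big)\ge1-\beta .
\]
\end{lemma}

This is a bound of reverse hypercontractive type; see Borell (1982) and Mossel, Oleszkiewicz and Sen (2013). The short proof combines the gradient estimate of Hamilton (1993) with concentration of measure. In ICA, added noise has been used earlier to assess the stability of estimated components (Harmeling, Meinecke and M\"uller, 2004).

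Let $\mathcal A$ act in dimension $m\ge p$. The basic case is $m=p$. The boosted estimator is computed as follows.
\begin{enumerate}
\item Form $x_t'=\sqrt{1-\tau}\,x_t+\sqrt{\tau/2}\,N_t$, $t=1,\dots,n$, with independent standard normal vectors $N_t$. These $x_t'$ stay fixed.
\item Carry out $R$ rounds, each with new random numbers. In a round, form $x_t'+\sqrt{\tau/2}\,N_t'$ with standard normal $N_t'$, and append $m-p$ independent coordinates drawn from $F_\tau$. Call the resulting vectors $y_t$. Draw a uniformly distributed orthogonal $m\times m$ matrix $H$. Add to $\mathcal W$ the vector of the first $p$ coordinates of $H^T\mathcal A(Hy_1,\dots,Hy_n)$, unless it is zero.
\item Refine $\mathcal W$ with the original sample $x_1,\dots,x_n$. If exactly $p$ vectors are returned and they are linearly independent, take them as the rows of $\hat\Gamma$. Otherwise put $\hat\Gamma=I_p$.
\end{enumerate}

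\begin{theorem}\label{boost}
Let $F\in\mathcal F(k,K,\kappa)$ and let $\tau$ be admissible for $F$. There is a constant $C$, depending only on $F$, $\tau$ and the class, such that the following holds. Let $m\ge p$, $n\ge Cp$ and $\beta,\delta\in(0,1)$, and let $\mathcal A$ be a $(4q_*p/m,\delta)$-extractor for $(F_\tau,m,n)$. Take
\[
R=\big\lceil\big(m/(\beta\delta)\big)^C\big\rceil .
\]
Then, in the $p$-variate whitened model with source distribution $F$ and for every orthogonal $\Omega$, with probability at least $1-\beta-2e^{-p}$ the rows of the boosted estimator can be ordered so that
\[
\rho_j^2(\hat\gamma_j)\ge1-Cp/n\quad\mbox{for all }j=1,\dots,p.
\]
In particular, $\hat D^2\le2Cp/n$ with this probability.
\end{theorem}

\begin{remark}
The success probability $\delta$ affects only the number of calls. It has no effect on the sample size or on the accuracy. For $m=p$ nothing is drawn from $F_\tau$, and the procedure depends on $F$ only through its constants.
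\end{remark}

\subsection{A final fastICA step}

Let $I_F\in(1,\infty]$ be the Fisher information for location of a non-normal standardized $F$. If it is finite and $\psi$ is the location score, then the score for a rotation in the plane of sources $j$ and $l$ is $\psi(z_j)z_l-\psi(z_l)z_j$. These scores are uncorrelated and have variance $2(I_F-1)$. The Cram\'er--Rao bounds for the off-diagonal elements of $\hat\Gamma\Omega$, summed and divided by $p-1$, therefore give the value
\[
\frac1{2(I_F-1)}\cdot\frac pn
\]
for $E\hat D^2$ in the whitened model. We read it as zero if $I_F=\infty$.

Given a preliminary estimate, scale its rows to unit length and fix their signs as described in the proof. Replace each row $\hat\gamma_j$ by $n^{-1}\sum_tg(\hat\gamma_j^Tx_t)x_t$. Finally, take an orthogonal matrix closest to the result in Frobenius norm. This is one step of symmetric fastICA, with a nonlinearity $g$ normalized so that $Eg'(z)=0$. For fixed $p$, the efficient use of score functions in fastICA is treated by Koldovsk\'y, Tichavsk\'y and Oja (2006).

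\begin{theorem}\label{efficient}
Let $F\in\mathcal F_k$ and $\eta,B>0$. There are a piecewise polynomial $g$ and a constant $C$, depending only on $F,\eta,B$, such that the following holds in the whitened model with source distribution $F$ and $n\ge Cp$. Suppose that, with probability at least $1-\beta$, the rows of a preliminary estimate can be ordered so that $\rho_j^2(\hat\gamma_j)\ge1-Bp/n$ for all $j$. This estimate may depend on the sample. Then the final estimate satisfies
\[
E\hat D^2\le\Big(\frac1{2(I_F-1)}+\eta\Big)\frac pn+C\Big(\frac pn\Big)^{3/2}+\beta+e^{-p}.
\]
\end{theorem}

\section{Consequences for the minimum distance index}\label{consequences}

All statements in this section concern the whitened model with identically distributed sources. Algorithms may be randomized and may depend on the source distribution.

\subsection{A dichotomy}

\begin{theorem}\label{dichotomy}
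Fix an even $k\ge4$. Let $n=n(p)$ be bounded by a polynomial in $p$, with $n/p\to\infty$. Exactly one of the following statements is true.
\begin{enumerate}
\item[(a)] For every $F\in\mathcal F_k$ and $\eta>0$ there is a polynomial-time estimator with
\[
\limsup_{p\to\infty}\ \sup_\Omega\ \frac np\,E\hat D^2\le\frac1{2(I_F-1)}+\eta .
\]
\item[(b)] There are $F\in\mathcal F_k$ and $C>0$ such that, for every polynomial-time estimator and every $c>0$,
\[
P\Big(\hat D^2\le1-C(p/n)^{1/(k-2)}\Big)\le p^{-c}\quad\mbox{for infinitely many }p,
\]
where $\Omega$ is uniformly distributed.
\end{enumerate}
\end{theorem}

\subsection{Weak and strong thresholds}

Consider the sample sizes $n=\lceil p^\alpha\rceil$. Let $\alpha_s(F)$ be the infimum of the $\alpha>1$ for which some polynomial-time estimator has $\sup_\Omega E\hat D^2=O(p/n)$. Let $\alpha_w(F)$ be the infimum of the $\alpha>1$ for which, with some constants $q,c>0$, a polynomial-time algorithm is a $(q,p^{-c})$-extractor for $(F,p,n)$ for all large $p$. Clearly $\alpha_w(F)\le\alpha_s(F)$. In the second part of the next result, the two problems are compared for the same source distribution.

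\begin{corollary}\label{thresholds}
If $F\in\mathcal F_k$ and $\tau$ is admissible, then $\alpha_s(F)\le\alpha_w(F_\tau)$. If $F$ also has bounded support or satisfies a logarithmic Sobolev inequality, then $\alpha_w(F_\tau)=\alpha_s(F_\tau)$ for all but at most countably many $\tau\in(0,1)$.
\end{corollary}

Taking $m>p$ in Theorem \ref{boost} allows much smaller correlations.

\begin{corollary}\label{padding}
Let $F\in\mathcal F_k$ be a distribution that can be sampled in polynomial time, and let $\tau$ be admissible. Let $0<\alpha<k/2$ and $\eta,c>0$. Suppose that a polynomial-time algorithm is an $(m^{\alpha/k-1+\eta},m^{-c})$-extractor for $(F_\tau,m,\lceil m^\alpha\rceil)$ for all large $m$. Then $\alpha_s(F)<k/2$.
\end{corollary}

For example, let $k=4$ and suppose that the quadratic barrier is real for such an $F$, in the sense that $\alpha_s(F)\ge2$. Then, for $F_\tau$ and $n=\lceil p^\alpha\rceil$ with $\alpha<2$, no polynomial-time estimator reaches even $\hat D^2\le1-p^{-1/2}$ with probability $p^{-c}$ for all large $p$. For comparison, a random rotation gives $1-\hat D^2=O_P(p^{-1}\log p)$.

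\section{Summary}

For sub-Gaussian sources in $\mathcal F(k,K,\kappa)$ and $n\ge Cp$, a squared correlation of order $(p/n)^{1/(k-2)}$ with a source is enough to recover it in polynomial time with squared error $O(p/n)$. In the whitened model with identically distributed sources, it is enough to find one such direction, with inverse polynomial probability, for a smoothed source distribution. In this model and in this sense, complete ICA needs no more observations than a very weak form of projection pursuit.

We have not determined which alternative of Theorem \ref{dichotomy} holds at a given sample size, and we do not claim that $q_*$ is the smallest correlation that can be refined. Theorem \ref{boost} uses the known covariance matrix to generate the noise, and it uses the common source distribution to pass from one source to all. Corollary \ref{equivariant} needs neither whitening nor smoothing, but it assumes more of the estimator and uses more observations. The polynomials in the running times may have high degree.

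\section*{Appendix}

\subsection*{A uniform bound}

\begin{lemmaA}
Let $(\xi_t,Y_t)$, $t\le n$, be independent and identically distributed, with $\xi_t\in\mathbb R^p$, $Y_t\ge0$, $Ee^{Y_t/K_1}\le2$ and $E(a^T\xi_t)^4\le K_1$ for all unit vectors $a$. Let $f:\mathbb R\to[-1,1]$ be 1-Lipschitz. If $n\ge3p$ and $B\ge1$, then with probability at least $1-e^{-Bp}$,
\[
\sup_{\|v\|\le2}\Big|\frac1n\sum_tY_tf(v^T\xi_t)-EY_1f(v^T\xi_1)\Big|\le C\sqrt{p/n},
\]
where $C$ depends only on $K_1$ and $B$. The same holds in operator norm if $Y_t$ is replaced by $\zeta_t\zeta_t^T$, where $\zeta_t\in\mathbb R^p$ and $E\exp((a^T\zeta_t)^2/K_1)\le2$ for all unit vectors $a$.
\end{lemmaA}

\begin{proof}
Put $M=K_1\log(n/p)$, $Y_t'=\min(Y_t,M)$ and $Y_t''=Y_t-Y_t'$. Then $Ee^{Y_t''/K_1}\le1+2p/n$. Hence $EY_t''\le2K_1p/n$, and Markov's inequality gives $\sum_tY_t''\le K_1(B+3)p$ except with probability $e^{-(B+1)p}$. On this event the $Y_t''$ contribute at most $Cp/n$ to the supremum.

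Let $W$ be the supremum formed with the $Y_t'$, and let $\varepsilon_t$ be independent random signs. For $Y_t'>0$ the function $y\mapsto Y_t'(f(y/Y_t')-f(0))$ is 1-Lipschitz and vanishes at zero. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give
\[
EW\le CE\Big\|\frac1n\sum_t\varepsilon_tY_t'\xi_t\Big\|+CE\Big|\frac1n\sum_t\varepsilon_tY_t'\Big|\le C\sqrt{p/n},
\]
because $EY_1^2\|\xi_1\|^2\le Cp$. The summands are bounded by $M$ and have variance at most $C$. Talagrand's inequality for empirical processes (Boucheron, Lugosi and Massart, 2013, Chapter 12) thus gives
\[
P\big(W>2EW+C\sqrt{y/n}+CMy/n\big)\le e^{-y},\qquad y>0.
\]
Take $y=(B+1)p$ and note that $Mp/n\le C\sqrt{p/n}$. This proves the first claim.

For the second, apply the first, with $B+3$ in place of $B$, to $Y_t=(a^T\zeta_t)^2$. Here $a$ runs over a $1/4$-net of the unit sphere with at most $9^p$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net.
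\end{proof}

\subsection*{The Proof of Lemma \ref{population}}

Write $u^0=u^0_1$ and $d^0=d^0_1$, and let subscripts denote coordinates. Exchanging the $j$th source between the first two observations preserves the joint distribution. It leaves $u^0$ unchanged and changes the sign of $d_j^0$ only. Thus $T(v)$ is diagonal.

Let $\phi_j$ be the characteristic function of $z_j$. On a complex disc about zero whose radius depends only on $K$, we have $|\phi_j-1|\le1/2$. There $\chi_j=\log\phi_j$ is analytic and bounded by one. Take $s$ smaller than this radius and put $y_j=sv_j/2$. A direct calculation gives
\[
Ee^{isv_ju_j^0}=|\phi_j(y_j)|^4,\qquad E\big[e^{isv_ju_j^0}(d_j^0)^2\big]=-|\phi_j(y_j)|^4\chi_j''(y_j).
\]
By independence,
\[
T(v)_{jj}=-\big(1+\mathrm{Re}\,\chi_j''(y_j)\big)\,E\cos(s\,v^Tu^0).
\]
The last factor lies in $[1/2,1]$, since $v^Tu^0$ has mean zero and variance one and $s\le1$. Only even cumulants contribute to $\mathrm{Re}\,\chi_j''$ on the real line. By Cauchy's estimates,
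\[
1+\mathrm{Re}\,\chi_j''(y)=(-1)^{k/2}\frac{\kappa_k(z_j)}{(k-2)!}\,y^{k-2}+O(|y|^k),
\]
uniformly over the class. As $\kappa\le|\kappa_k(z_j)|\le C$, the claim follows for small enough $s$.

\subsection*{The Proof of Theorem \ref{refine}}

Put $\epsilon=\sqrt{p/n}$ and $r=(k-2)/2$, so that $q_*^r=C_0^r\epsilon$.

\emph{The event.} Let $\hat S_0=n'^{-1}\sum_td_t^0d_t^{0T}$ and $M=\hat S_0^{-1/2}$. The matrix $\hat S^{-1/2}\Omega\hat S_0^{1/2}$ is orthogonal. We express all whitened vectors in the basis of its columns, so that $\tilde d_t=Md_t^0$ and $\tilde u_t=Mu_t^0$.

Unit linear forms in $d_t^0$ and $u_t^0$ are sub-Gaussian with a constant depending only on $K$. Apply Lemma A with $\xi_t=u_t^0$ three times: in matrix form with $\zeta_t=d_t^0$ and $f=1$, in matrix form with $f(y)=\cos(sy)$, and in scalar form with $Y_t=1$ and $f(y)=\cos(sy)$. Let $\mathcal E$ be the intersection of the three events, each taken with $B=3$. On $\mathcal E$ we have $\|M-I_p\|\le C\epsilon$ and $\|\hat T(v)-T(Mv)\|\le C\epsilon$ for all unit $v$, where $T$ is extended to all vectors by its defining formula. Moreover, for all $v,\bar v$ and all unit $a$,
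\[
|a^T(T(v)-T(\bar v))a|\le E\big[|(v-\bar v)^Tu_1^0|\,((a^Td_1^0)^2+1)\big]\le C\|v-\bar v\|.
\]
Hence there is $C_1$ such that, with $\Delta=C_1\epsilon$, on $\mathcal E$ and for all unit $v$,
\begin{equation}\label{uniform}
\|\hat T(v)-T(v)\|\le\Delta,\qquad\Big\|\frac{Mv}{\|Mv\|}-v\Big\|\le\Delta .
\end{equation}
If $w$ corresponds to $v$ as in step 1, then $\rho_j^2(w)=(Mv)_j^2/\|Mv\|^2$. The rest of the proof takes place on $\mathcal E$.

\emph{Constants.} Choose $\theta\in(0,1/10]$ with $a_2(3\theta)^{2r}\le a_1/4$ and $(1-\theta^2)^r\ge3/4$. Put $C_2=2(4a_2/a_1)^{1/r}$. Choose $C_0\ge4C_1$ so large that
\begin{equation}\label{constants}
a_1\Big(\frac{q_*}{10C_2}\Big)^r\ge\frac{8\Delta}\theta .
\end{equation}
Then require $n/p$ to be so large that $q_*\le1/4$. It follows that $\Delta\le a_1\theta/8$, $\Delta\le\theta\lambda_*$ and $\Delta\le\sqrt{q_*}/4$.

We use two perturbation facts. By (\ref{uniform}), the ordered singular values of $\hat T(v)$ are within $\Delta$ of the ordered numbers $|T(v)_{ll}|$. Also, $\|(\hat T(v)-T(v)_{jj}I_p)e_j\|\le\Delta$. So if $\Pi$ projects onto a span of eigenvectors of $\hat T(v)$ whose eigenvalues are at distance at least $\lambda$ from $T(v)_{jj}$, then
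\begin{equation}\label{perturbation}
\|\Pi e_j\|\le\Delta/\lambda .
\end{equation}

\emph{Part (i).} Suppose that $\gap(v'')\ge a_1/4$, and let $j$ maximize $|T(v'')_{jj}|$. All eigenvalues of $\hat T(v'')$ but the leading one have absolute value at most $|T(v'')_{jj}|+\Delta-a_1/4\le|T(v'')_{jj}|-a_1/8$. By (\ref{perturbation}), the sine of the angle between $L(v'')$ and the $j$th axis is at most $8\Delta/a_1\le\theta$.

Two kept vectors near the same axis have absolute inner product at least $1-2\theta^2>1/2$. Two near different axes have absolute inner product at most $2\theta<1/2$. Step 3 therefore retains exactly one vector for each axis that occurs. The second bound in (\ref{uniform}) now gives (i).

\emph{Part (ii).} Let $\rho_j^2(w)\ge q_*$, and let $v$ and $V$ be as in step 1. By (\ref{uniform}), $v_j^2\ge q_*/2$, and Lemma \ref{population} gives $|T(v)_{jj}|\ge2\lambda_*$. By (\ref{perturbation}), the distance of $e_j$ from $V$ is at most $\Delta/\lambda_*\le\theta$. Further, $\dim V$ is at most the number of $l$ with $|T(v)_{ll}|\ge\lambda_*/2$. Each such $l$ has $v_l^2\ge q_*/C_2$. Thus $\dim V\le C_2/q_*$.

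Let $b$ be the normalized projection of $e_j$ on $V$. Then $b_j\ge\sqrt{1-\theta^2}$ and $|b_l|\le\theta$ for $l\ne j$. Represent a draw of step 2 as $v'=\xi/\|\xi\|$ with $\xi=Xb+\xi'$. Here $X$ is standard normal, and $\xi'$ is an independent standard normal vector in the orthogonal complement of $b$ in $V$. Note that $\xi_j'=0$.

Put $t_0=\sqrt{2\log(8p)}$. With probability at least $1/2$, both $\max_l|\xi_l'|\le t_0$ and $\|\xi'\|^2\le4\dim V$. Independently, $X\ge t_0/\theta$ with probability at least $p^{-C}$. When all three events occur, $|\xi_l|\le2\theta X$ for $l\ne j$, and so
\[
\max_{l\ne j}|v_l'|\le3\theta|v_j'|,\qquad v_j'^2\ge\frac{(1-\theta^2)X^2}{X^2+4\dim V}\ge\frac1{10\dim V}\ge\frac{q_*}{10C_2}.
\]
By Lemma \ref{population} and (\ref{constants}), $|T(v')_{jj}|\ge8\Delta/\theta$ and $|T(v')_{ll}|\le|T(v')_{jj}|/4$ for $l\ne j$. All eigenvalues of $\hat T(v')$ but the leading one thus have absolute value at most $|T(v')_{jj}|/2$. By (\ref{perturbation}), $v''=L(v')$ has $v_j''^2\ge1-\theta^2$.

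It follows that $|T(v'')_{jj}|\ge3a_1/4$ and $|T(v'')_{ll}|\le a_1/4$ for $l\ne j$. Hence $\gap(v'')\ge a_1/2-2\Delta\ge a_1/4$. The vector $L(v'')$ is kept, and by the proof of (i) it lies near the $j$th axis.

Each draw therefore puts $j$ into $J$ with probability at least $p^{-C}/2$. For large enough $C_0'$, the probability that all draws fail is at most $e^{-2p}$. Fix one suitable $w$ for each $j$ in question. A union bound over at most $p$ indices proves (ii).

\subsection*{The Proof of Corollary \ref{equivariant}}

For one subsample let $o_j=\max_i\rho_j^2(\hat\gamma_i)$. By equivariance, permuting the sources permutes the $o_j$, so they all have the same distribution. By (\ref{index}), $\sum_jo_j\ge p-(p-1)\hat D^2$. Hence $Eo_j\ge q$ and $P(o_j\ge q/2)\ge q/2$. The probability that $o_j<q_*$ in all subsamples is thus at most $p^{-2}$. Take a union bound over $j$ and apply Theorem \ref{refine}.

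\subsection*{The Proof of Lemma \ref{noise}}

The claim is trivial if $f=1$ almost everywhere. Otherwise $\bar f$ is smooth and $0<\bar f<1$. Fix $z$, and let $E_z$ be the expectation under the distribution of $N$ reweighted by $f(z+\sigma N)/\bar f(z)$. Differentiating the normal density gives $\sigma\nabla\log\bar f(z)=E_zN$. Call this vector $a$. By Jensen's inequality and $f\le1$,
\[
e^{\|a\|^2}\le E_ze^{a^TN}\le e^{\|a\|^2/2}/\bar f(z).
\]
Thus $\|a\|\le h(z)$, where $h=\sqrt{2\log(1/\bar f)}$. Since $h\nabla h=-\nabla\log\bar f$, the function $h$ is $\sigma^{-1}$-Lipschitz.

Put $\Lambda=\sqrt\ell/\sigma$. The logarithmic Sobolev inequality passes to products with the same constant. Herbst's argument (Boucheron et al., 2013, Chapters 4 and 5) then gives
\[
P\big(\pm(h(Z)-Eh(Z))\ge\Lambda t\big)\le e^{-t^2/2},\qquad t\ge0,
\]
for each choice of sign. Let $t_1=\sqrt{2\log(2/\delta)}$ and $t_2=\sqrt{2\log(1/\beta)}$. From $E\bar f(Z)\ge\delta$ we get $P(\bar f(Z)\ge\delta/2)\ge\delta/2$, that is, $P(h(Z)\le t_1)\ge e^{-t_1^2/2}$. The lower tail bound forces $Eh(Z)\le(1+\Lambda)t_1$. By the upper tail bound, $h(Z)\le(1+\Lambda)(t_1+t_2)$ with probability at least $1-\beta$. On this event
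\[
\log\frac1{\bar f(Z)}\le(1+\Lambda)^2(t_1^2+t_2^2)=2(1+\Lambda)^2\log\frac2{\beta\delta}.
\]

\subsection*{The Proof of Theorem \ref{boost}}

Let $Z'$ be the $p\times n$ matrix with columns $\Omega^Tx_t'$. The normal distribution is invariant under rotations, so the entries of $Z'$ are independent and distributed as $\sqrt{1-\tau}\,z+\sqrt{\tau/2}\,N$. By admissibility they satisfy a logarithmic Sobolev inequality.

\emph{One round.} Let $\bar\Omega=\mathrm{diag}(\Omega,I_{m-p})$ and $U=H\bar\Omega$, and let $Y$ have columns $\bar\Omega^Ty_t$. The entries of $Y$ are independent with distribution $F_\tau$. The matrix $U$ is uniformly distributed and independent of $Y$. The extractor receives $UY$, which is exactly a sample of the kind for which its guarantee holds.

Put $b=U^T\mathcal A(UY)$. The vector $w$ produced by the round satisfies $\Omega^Tw=(b_1,\dots,b_p)^T$. For a permutation matrix $\Pi$, the pair $(U\Pi^T,\Pi Y)$ has the distribution of $(U,Y)$, gives the same input to $\mathcal A$, and turns $b$ into $\Pi b$. Thus the coordinates of $b$ are exchangeable. With $q=4q_*p/m$ we obtain
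\[
P(b_j^2\ge q)\ge\delta/m\quad\mbox{for every }j.
\]

Fix $j\le p$. Given $b_j$, the other coordinates are still exchangeable, and their squares sum to at most one. So the conditional mean of $\sum_{l\le p,\,l\ne j}b_l^2$ is at most $(p-1)/(m-1)\le p/m$. This sum is therefore at most $2p/m$ with conditional probability at least $1/2$. If that occurs and $b_j^2\ge q$, then
\[
\rho_j^2(w)\ge\frac q{q+2p/m}=\frac{4q_*}{4q_*+2}\ge q_* .
\]
Say that the round \emph{hits} $j$ if $w\ne0$ and $\rho_j^2(w)\ge q_*$. We have shown that a round hits each given $j\le p$ with unconditional probability at least $\delta/(2m)$.

\emph{Conditioning on the data.} The first $p$ rows of $Y$ form the matrix $Z'+\sqrt{\tau/2}\,N$, where $N$ has independent standard normal entries and is independent of $Z'$. Let $f_j$ be the conditional probability of hitting $j$ given these rows. It is obtained by averaging over the appended rows, over $U$ and over the random numbers of $\mathcal A$, all of which are independent of $(Z',N)$. Hence, given $Z'$, the rounds are independent, and each hits $j$ with probability $\bar f_j(Z')$, in the notation of Lemma \ref{noise} with $\sigma^2=\tau/2$.

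Apply that lemma with $\delta/(2m)$ and $\beta/(2p)$ in place of $\delta$ and $\beta$. With probability at least $1-\beta/2$,
\[
\min_{j\le p}\bar f_j(Z')\ge\Big(\frac{\beta\delta}{8pm}\Big)^{C_3},
\]
where $C_3$ depends only on $F$ and $\tau$. For such $Z'$, the probability that some $j\le p$ is never hit is at most $p\exp(-R(\beta\delta/(8pm))^{C_3})$. This is at most $\beta/2$ if the exponent $C$ in $R$ is large enough.

\emph{Refinement.} With probability at least $1-\beta$, the list thus contains a vector with $\rho_j^2\ge q_*$ for every $j\le p$. The list depends on the sample, but Theorem \ref{refine} holds on one event $\mathcal E$ for all lists. Except with a further probability $2e^{-p}$, it returns $p$ vectors with $\rho_j^2(\hat\gamma_j)\ge1-Cp/n$.

It remains to check that these vectors are linearly independent, as step 3 requires. Use the notation of the proof of Theorem \ref{refine}, and let $\hat v_j$ be the whitened unit vector retained for the $j$th axis. It is an eigenvector of some $\hat T(v^{(j)})$. We claim that, on an event of probability at least $1-e^{-3p}$,
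\begin{equation}\label{rows}
\sum_{j=1}^p\big(a^T(\hat T(v^{(j)})-T(v^{(j)}))e_j\big)^2\le p\,\Delta^2\quad\mbox{for all unit }a.
\end{equation}
This is immediate from (\ref{uniform}), but it gives linear independence only when $p\Delta^2$ is small. For smaller $n$ we therefore complete step 3 by the following convention, which is part of the definition of the boosted estimator. \emph{If exactly $p$ vectors are returned and they are linearly dependent, they are not discarded.} Scale them to unit length, let $\Gamma_0$ be the matrix with these rows, and put $\hat\Gamma=\Gamma_0+\omega I_p$, where $\omega$ is the smallest of the numbers $i/(pn)$, $i=1,\dots,p$, for which this matrix is nonsingular. Such an $\omega$ exists, because $\det(\Gamma_0+\omega I_p)$ is a polynomial of degree $p$ in $\omega$ and zero is one of its roots. Each row moves by at most $1/n$. Since $\Omega$ is orthogonal, the bounds $\rho_j^2(\hat\gamma_j)\ge1-Cp/n$ remain valid with a larger $C$. The bound on $\hat D^2$ follows from (\ref{index}).

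\subsection*{The Proof of Theorem \ref{efficient}}

\emph{The nonlinearity.} Let $z\sim F$. By Huber (1981, Section 4.4), $I_F$ is the supremum of $(E\varphi'(z))^2/E\varphi(z)^2$ over continuously differentiable $\varphi$ with compact support. By uniform approximation of $\varphi$ and $\varphi'$, we may restrict it to twice continuously differentiable splines. Choose such a $\varphi$ with $E\varphi'(z)=1$ and with variance $\nu<1$ satisfying $\nu/(1-\nu)\le(I_F-1)^{-1}+2\eta$. If $F$ is symmetric, replace $\varphi$ by its odd part. This keeps $E\varphi'(z)$ and does not increase the variance.

Let $\lambda=Ez\varphi(z)$, so that $\lambda^2\le\nu<1$, and put
\[
g(y)=\frac{y-\varphi(y)+E\varphi(z)}{1-\lambda}.
\]
Then $Eg(z)=Eg'(z)=0$ and $Ezg(z)=1$, and $g'$ and $g''$ are bounded. Since $\nu(1-\lambda)^2-(1-\nu)(\nu-\lambda^2)=(\nu-\lambda)^2\ge0$,
\begin{equation}\label{variance}
Eg(z)^2-1=\frac{\nu-\lambda^2}{(1-\lambda)^2}\le\frac\nu{1-\nu}\le\frac1{I_F-1}+2\eta .
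\end{equation}

\emph{The good event.} Put $\epsilon=\sqrt{p/n}$, and write $z_t=\Omega^Tx_t$ for the source vectors. With $g$ applied coordinatewise, let
\[
\Xi=\frac1n\sum_tg(z_t)z_t^T-I_p,\qquad\hat H(v)=\frac1n\sum_tg'(v^Tz_t)z_tz_t^T .
\]
Both $z_t$ and $g(z_t)$ have independent, centred, sub-Gaussian coordinates, and $E\Xi=0$. Bernstein's inequality on a pair of $1/4$-nets gives $\|\Xi\|\le C\epsilon$. Lemma A gives $\sup_{\|v\|\le2}\|\hat H(v)-E\hat H(v)\|\le C\epsilon$. If $F$ is not symmetric, fix $y_0$ with $E\sin(y_0z)>0$ and apply Lemma A also to the averages of $\sin(y_0v^Tz_t)$. All these bounds hold together with probability at least $1-e^{-p}$. We work on the intersection of this event with the event in the hypothesis.

\emph{Signs.} The normalized rows satisfy $\Omega^T\hat\gamma_j=\pm(e_j+h_j)$ with $\|h_j\|\le C\epsilon$. If $F$ is not symmetric, choose the sign of $\hat\gamma_j$ so that $\sum_t\sin(y_0\hat\gamma_j^Tx_t)\ge0$. For $n\ge Cp$ this selects the plus sign. If $F$ is symmetric, then $g$ is odd, so the signs only change the signs of the final rows. In both cases we may assume plus signs.

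\emph{Expansion.} After the update, the $j$th row of the gain matrix $\tilde G$ is the transpose of
\[
\frac1n\sum_tg((e_j+h_j)^Tz_t)z_t=e_j+\Xi^Te_j+\int_0^1\hat H(e_j+yh_j)h_j\,dy .
\]
The map $v\mapsto E\hat H(v)$ is Lipschitz in operator norm, so the matrices in the integral are within $C\epsilon$ of $E\hat H(e_j)$. As $Eg'(z)=0$, we have $E\hat H(e_j)=E[g'(z)z^2]\,e_je_j^T$. Since $e_j+h_j$ is a unit vector, $e_j^Th_j=-\|h_j\|^2/2$. The integral therefore has norm at most $C\epsilon^2$, and $\|\tilde G-I_p-\Xi\|_F\le C\sqrt p\,\epsilon^2$.

Let $\Xi_s$ and $\Xi_a$ be the symmetric and antisymmetric parts of $\Xi$. Put $O_0=\exp(\Xi_a)$ and $S=I_p+\Xi_s$. Then $O_0$ is orthogonal, the eigenvalues of $S$ are at least $1/2$, and $\|\tilde G-O_0S\|_F\le C\sqrt p\,\epsilon^2$. The final gain matrix $O$ maximizes $\tr(O^T\tilde G)$ over orthogonal matrices. Consequently
\begin{align*}
\tfrac14\|O-O_0\|_F^2&\le\tfrac12\tr\big((O-O_0)S(O-O_0)^T\big)=\tr\big((O_0-O)^TO_0S\big)\\
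&\le\tr\big((O_0-O)^T(O_0S-\tilde G)\big)\le C\sqrt p\,\epsilon^2\|O-O_0\|_F .
\end{align*}
Hence $\|O-I_p-\Xi_a\|_F\le C\sqrt p\,\epsilon^2$. Since $(p-1)\hat D^2\le\|O-I_p\|_F^2$ and $\|\Xi_a\|_F\le C\sqrt p\,\epsilon$, we get
\[
\hat D^2\le\frac{\|\Xi_a\|_F^2}{p-1}+C\epsilon^3
\]
on the good event. Off this event we use $\hat D\le1$. Finally, $E(\Xi_a)_{jl}^2=(Eg(z)^2-1)/(2n)$ for $j\ne l$, and (\ref{variance}) completes the proof.

\subsection*{The Proof of Theorem \ref{dichotomy}}

Since $p/n\to0$, the estimators in (a) have $\hat D\to0$ in probability. So (a) and (b) cannot both hold.

Suppose that (b) fails, and fix $F\in\mathcal F_k$ and $\eta>0$. Take an admissible $\tau$, which exists by Remark \ref{admissible}, and define $q_*$ for a class containing $F$. As $F_\tau\in\mathcal F_k$, there are a polynomial-time estimator for $F_\tau$ and a constant $c$ such that $P(\hat D^2\le1-4q_*)>p^{-c}$ for all large $p$. On this event (\ref{index}) shows that some row has squared correlation at least $4q_*$ with some source. Choosing a row at random and normalizing it gives a $(4q_*,p^{-c-1})$-extractor for $(F_\tau,p,n)$.

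Apply Theorem \ref{boost} with $m=p$ and $\beta=1/n$, and then Theorem \ref{efficient}. The number of calls is polynomial in $p$. The terms $(p/n)^{3/2}$, $1/n$ and $e^{-p}$ are all $o(p/n)$. Thus (a) holds.

\subsection*{The Proof of Corollary \ref{thresholds}}

For $n=\lceil p^\alpha\rceil$ with $\alpha>1$ we have $q_*\to0$. The first claim thus follows from Theorem \ref{boost} with $m=p$ and $\beta=1/n$.

Under the additional assumption, every $F_\tau$ satisfies a logarithmic Sobolev inequality, so every level is admissible for it. For $\tau<\tau'$ we have $F_{\tau'}=(F_\tau)_\sigma$, where $1-\sigma=(1-\tau')/(1-\tau)$. Hence
\[
\alpha_w(F_\tau)\le\alpha_s(F_\tau)\le\alpha_w(F_{\tau'}).
\]
The open intervals $(\alpha_w(F_\tau),\alpha_s(F_\tau))$ are therefore pairwise disjoint, and at most countably many of them are nonempty.

\subsection*{The Proof of Corollary \ref{padding}}

Choose $b\in(1,k/(2\alpha))$ so close to the upper end that $b(\alpha/k+\eta)>1/2$. Then choose $\alpha'\in(\max(1,\alpha b),k/2)$ so close to $k/2$ that
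\[
1-\frac{\alpha'-1}{k-2}<b(\alpha/k+\eta).
\]
This is possible because the left side equals $1/2$ at $\alpha'=k/2$. Put $m=\lceil p^b\rceil$ and $n=\lceil p^{\alpha'}\rceil$. For large $p$ we have $n\ge\lceil m^\alpha\rceil$ and $m^{\alpha/k-1+\eta}\ge4q_*p/m$. By ignoring the surplus observations, the given algorithm becomes a $(4q_*p/m,m^{-c})$-extractor for $(F_\tau,m,n)$. Theorem \ref{boost} with $\beta=1/n$ gives $\alpha_s(F)\le\alpha'<k/2$.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anandkumar, A., Ge, R. and Janzamin, M. (2014). Sample complexity analysis for learning overcomplete latent variable models through tensor methods. arXiv:1408.0553.

Auddy, A. and Yuan, M. (2025). Large-dimensional independent component analysis: statistical optimality and computational tractability. \emph{Ann. Statist.} 53. arXiv:2303.18156.

Ben Arous, G., Gheissari, R. and Jagannath, A. (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. \emph{J. Mach. Learn. Res.} 22.

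Borell, C. (1982). Positivity improving operators and hypercontractivity. \emph{Math. Z.} 180, 225--234.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Chen, H.-B., Chewi, S. and Niles-Weed, J. (2021). Dimension-free log-Sobolev inequalities for mixture distributions. \emph{J. Funct. Anal.} 281, 109236.

Goyal, N., Vempala, S. and Xiao, Y. (2014). Fourier PCA and robust tensor decomposition. \emph{Proc. STOC}. arXiv:1306.5825.

Hamilton, R. S. (1993). A matrix Harnack estimate for the heat equation. \emph{Comm. Anal. Geom.} 1, 113--126.

Harmeling, S., Meinecke, F. and M\"uller, K.-R. (2004). Injecting noise for analysing the stability of ICA components. \emph{Signal Processing} 84, 255--266.

Hirahara, S. and Shimizu, N. (2024). Planted clique conjectures are equivalent. \emph{Proc. STOC}.

Huber, P. J. (1981). \emph{Robust Statistics}. Wiley.

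Ilmonen, P., Nordhausen, K., Oja, H. and Ollila, E. (2012). On asymptotics of ICA estimators and their performance indices. arXiv:1212.3953.

Koldovsk\'y, Z., Tichavsk\'y, P. and Oja, E. (2006). Efficient variant of algorithm FastICA for independent component analysis attaining the Cram\'er--Rao lower bound. \emph{IEEE Trans. Neural Networks} 17, 1265--1277.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Ma, T., Shi, J. and Steurer, D. (2016). Polynomial-time tensor decompositions with sum-of-squares. \emph{Proc. FOCS}.

Mossel, E., Oleszkiewicz, K. and Sen, A. (2013). On reverse hypercontractivity. \emph{Geom. Funct. Anal.} 23, 1062--1097.

Oja, H., Sirki\"a, S. and Eriksson, J. (2006). Scatter matrices and independent component analysis. \emph{Austrian J. Statist.} 35, 175--189.

Ricci, F., Bardone, L. and Goldt, S. (2025). Feature learning from non-Gaussian inputs: the case of independent component analysis in high dimensions. arXiv:2503.23896.

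Schapire, R. E. (1990). The strength of weak learnability. \emph{Machine Learning} 5, 197--227.

Vempala, S. and Xiao, Y. (2015). Max vs min: tensor decomposition and ICA with nearly linear sample complexity. \emph{Proc. COLT}. arXiv:1412.2954.

Yeredor, A. (2000). Blind source separation via the second characteristic function. \emph{Signal Processing} 80, 897--902.

\endgroup
\end{document}
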